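# A Phase Transition in the Noise Tolerance of Near-Separable NMF Using $\mathcal L_1$-Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nagpal, Sharma, Garg and Kumar find the $r$ basis columns of a near-separable matrix with $n$ columns by solving an LP with entrywise $L_1$ error and keeping the rows of largest sum. They prove correctness without noise. We determine how far this guarantee extends to adversarial noise, measured per column in the $L_1$ norm.

Take symmetric Dirichlet($\alpha$) mixtures, with $n=\lceil r^\lambda\rceil$, $\lambda>2$ fixed and $r\to\infty$. Let the basis columns have disjoint supports, each splitting into two halves of equal mass. With high probability the noise threshold is $(K_\alpha+o(1))r^{-1-\alpha}$ for $\alpha<1$, with an explicit constant $K_\alpha$, and $(1+o(1))/(2n)$ for $\alpha>1$. At $\alpha=1$, for $\lambda>5$, it is $\Theta(r/(n\log n))$. For $\alpha\ne1$ the same orders hold for every well-conditioned basis with more than $r$ rows.

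**CCS CONCEPTS:** Computing methodologies → Non-negative matrix factorization.

**KEYWORDS:** Separable NMF, linear programming, noise threshold

## 1 INTRODUCTION

Non-negative matrix factorization (NMF) writes a data matrix as $X\approx WH$ with $W,H\ge0$. In separable NMF the columns of $W$, called anchors, occur among the columns of $X$. They can then be found in polynomial time [1], and algorithms are compared by the amount of noise they withstand.

The LP models of [2, 6] control the largest error in any column. Nagpal et al. [9] make two changes: they minimize the total error, and they rank the columns by row sums instead of diagonal entries. Their Theorem 3.1 covers noiseless input. In their experiments the method does well on middle-point data and less well on Dirichlet data. They attribute the latter to near-duplicate columns, which pre-processing could remove.

We find the limit of their theorem under bounded, otherwise arbitrary, noise. On Dirichlet data with polynomially many columns, the threshold changes abruptly at the uniform distribution $\alpha=1$ (Theorem 4.1). For a well-conditioned basis with more than $r$ rows and $n=\lceil r^\lambda\rceil$, $\lambda>2$, its order does not involve $n$ when $\alpha<1$, and is $1/n$ when $\alpha>1$. These data have no near-duplicates, so the suggested pre-processing does not help.

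The intuition is as follows. An anchor supplies on average a fraction $1/r$ of a column. The largest multiple of one Dirichlet vector that fits under another has order $r^{-1/\alpha}$. So for $\alpha>1$ an ordinary column can explain more of the data than an anchor does, and the noise only has to make the LP prefer it. For $\alpha<1$ the noise must also create room for it.

Section 2 gives definitions and earlier guarantees. Section 3 proves bounds for arbitrary coefficients. Section 4 treats Dirichlet data, and Section 5 lists what remains open.

## 2 SEPARABLE NON-NEGATIVE MATRIX FACTORIZATION

We write $\|\cdot\|$ for the $L_1$ norm, $v_+$ for the positive part of $v$, and $v(T)=\sum_{k\in T}v_k$. A matrix is *stochastic* if it is non-negative and its columns sum to one. Let
$$X=WH,\qquad H=[I_r,H'],$$
where $W\in R_+^{m\times r}$ and $H\in R_+^{r\times n}$ are stochastic. Columns are written $x_j,w_k,h_j$. The indices $1,\dots,r$ are the *anchors*, and those in $M=\{r+1,\dots,n\}$ are the *mixtures*. Put
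$$\beta=\max_{k,\ j\in M}h_{kj},\qquad \sigma=\min_{v\ne0}\frac{\|Wv\|}{\|v\|},\qquad \gamma=\min_{k\le r}\ \min_{c\ge0,\ c_k=0}\|x_k-Xc\|.$$
If $\beta\le1/2$ then $\gamma\ge\sigma$, because $\|e_k-Hc\|\ge(2e_k-\mathbf 1)^T(e_k-Hc)\ge1$ whenever $c\ge0$ and $c_k=0$. "Well-conditioned" means $\sigma=\Omega(1)$.

We call $W$ *orthogonal* if its columns have disjoint supports, in which case $\sigma=1$. It is *balanced* if moreover $W=(W^++W^-)/2$, where $W^\pm$ are stochastic and their $2r$ columns have disjoint supports. Uniform distributions on disjoint sets of even size are an example.

An *$\epsilon$-perturbation* of $X$ is a matrix $\tilde X$ with $\|\tilde x_j-x_j\|\le\epsilon$ for all $j$ that meets the two input conditions of [9]:

**Assumption-1:** $\tilde X$ is stochastic.

**Assumption-2:** The columns of $\tilde X$ are distinct.

Its first $r$ columns form $\tilde W$, and $\tilde\gamma$ denotes $\gamma$ computed for $\tilde X$.

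### 2.1 Guarantees for Near Separable NMF

Let $\kappa\ge\sigma$ be the least distance from a column of $W$ to the cone of the others.

**Hottopixx:** Gillis [5] shows that the LP of [2] tolerates noise $\kappa(1-\beta)/(9(r+1))$. A specially constructed matrix shows that the factor $1/r$ is needed. Mizutani [8] obtains the same guarantee without knowing $\epsilon$.

**LPSepNMF:** The LP of Gillis and Luce tolerates noise $\kappa(1-\beta)/15$ when $\epsilon$ is known [6, Theorem 1].

**Summed errors:** Fu and Ma [4] and Nguyen, Fu and Wu [10] give sufficient conditions for recovery in models with Frobenius error.

**Row scores:** Elhamifar, Sapiro and Vidal [3] rank representatives by row norms. The work closest to ours is [6, Section 3], which detects outliers by comparing off-diagonal row sums with $1/2$. It notes that shifting all columns towards an outlier can inflate that outlier's row, so the test needs noise $O(1/n)$. Our constructions start from this idea. Here, however, an ordinary mixture must overtake a row sum of about $n/r$, and must do so in every optimal solution.

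We know of no published noise threshold for the method of [9].

## 3 NOISE TOLERANCE OF L$_1$ OPTIMIZATION

The program of [9] is
$$\min_{C,a}\ \sum_{j=1}^n\|\tilde x_j-\tilde Xc_j\|\quad\text{subject to}\quad 0\le c_{ij}\le a_i,\quad \sum_i a_i\le r.\tag{1}$$

**Algorithm 1 ([9]).** Solve (1). Return the $r$ indices with the largest row sums $R_i=\sum_jc_{ij}$.

Let $\epsilon^*(X)$ be the supremum of those $\epsilon$ for which Algorithm 1 returns the anchors on every $\epsilon$-perturbation. Our bounds do not depend on the solver or on tie-breaking. For success we show that, in every optimal solution, every anchor has a strictly larger row sum than every mixture. For failure we show that, in every optimal solution, some mixture has a strictly larger row sum than some anchor.

### 3.1 Bounds for an Arbitrary Separable Matrix

**THEOREM 3.1.** *Let $X$ have distinct columns.*

*(a) If $r\ge2$ and $n\ge4$, then $\epsilon^*\ge\gamma/(2n)$.*

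*(b) If $m>r$, $n\ge12r$ and $\gamma\ge28/r$, then $\epsilon^*\le4/r$.*

We first compare the cost of giving weight to mixtures with the gain. We then show how to force the LP to use one chosen mixture. For an optimal $(C,a)$ define
$$E_j=\|\tilde x_j-\tilde Xc_j\|,\qquad F_j=\min_{b\ge0}\|\tilde x_j-\tilde Wb\|,\qquad V_j=\|Hc_j-h_j\|,\qquad s_j=\sum_{i\in M}c_{ij},$$
$$V=\sum_{j=1}^nV_j,\qquad S=\sum_{j\in M}s_j,\qquad A=\sum_{i\in M}a_i,\qquad \Lambda_k=\sum_{j=1}^nh_{kj}.$$
Since $c_j=0$ is always allowed, $\|c_j\|\le1+E_j\le2$. We also have $\|\tilde x_i-\tilde Wh_i\|\le2\epsilon$ for all $i$.

**Claim 1:** For $\epsilon\le1$ and every anchor $k$,
$$\tilde\gamma\ge\gamma-3\epsilon,\qquad E_k\ge\tilde\gamma(1-c_{kk})_+,\qquad \sum_{k\le r}E_k\ge\tilde\gamma A,\tag{2}$$
$$\sigma V_j\le2(E_j+\epsilon),\qquad \sigma V\le6\epsilon n,\tag{3}$$
$$R_k\ge\Lambda_k-V-\beta(S+2r),\qquad \min_{k\le r}R_k\le(1+2\epsilon)n/r.\tag{4}$$
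If $\gamma>7\epsilon$, then also
$$\sum_{j=1}^nE_j\le\sum_{j\in M}F_j,\qquad \sum_{k\le r}E_k\le2\epsilon S.\tag{5}$$

**Proof:** A minimizer in the definition of $\tilde\gamma$ has norm at most 2, which gives $\gamma\le\tilde\gamma+3\epsilon$. If $c_{kk}<1$, dividing the residual of column $k$ by $1-c_{kk}$ gives the bound on $E_k$. Summing and using $\sum_k(1-a_k)\ge A$ completes (2).

The solution whose anchor rows equal $H$ is feasible, so $\sum_jE_j\le2\epsilon n$. Also $\sigma V_j\le\|Xc_j-x_j\|\le E_j+\epsilon(2+E_j)$. This proves (3).

For (4), use
$$R_k+\sum_{i\in M}h_{ki}R_i=\sum_j(Hc_j)_k\in[\Lambda_k-V,\ \Lambda_k+V],\tag{6}$$
together with $\sum_{i\in M}R_i\le S+2r$ and $\sum_iR_i\le n+\sum_jE_j$.

For (5), let $b$ attain $F_j\le2\epsilon$, where $j\in M$. If $b_k>1$, then $\|\tilde Wb-\tilde w_k\|=\|b\|-1\le2\epsilon$. This gives $\|\tilde x_j-\tilde w_k\|\le4\epsilon<\tilde\gamma$, a contradiction. Hence these minimizers, with each anchor representing itself, form a feasible solution. This proves the first inequality. The second follows because $F_j\le\|\tilde x_j-\tilde WHc_j\|\le E_j+2\epsilon s_j$. ∎

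For a mixture $d$ we always write $J=M\setminus\{d\}$.

**Claim 2:** Suppose $\|y\|_\infty\le1$, $y^T\tilde W=0$ and $y^T\tilde x_d=\rho>0$, and that $\|\tilde x_d-\tilde Wh_d\|\le2\rho$. Suppose that for some $t\in(0,1)$ with $\rho tn\le\tilde\gamma$,
$$\tilde x_j=\theta_j\tilde x_d+\tilde Wb_j,\qquad 0\le\theta_j\le t,\quad 0\le b_j\le(1-t)\mathbf 1\qquad(j\in J).\tag{7}$$
Then every optimal solution satisfies
$$\tilde\gamma a_d+\rho\sum_{j\in J}(\theta_j-c_{dj})_+\le t+2\rho,\tag{8}$$
and consequently
$$R_d\ge\sum_{j\in J}\theta_j-t/\rho-2.\tag{9}$$

**Proof:** Give weight $t$ to $d$, weight $1-t$ to the first anchor, and weight 1 to the other anchors. Fit each anchor by itself, the columns in $J$ by (7), and $\tilde x_d$ by $t\tilde x_d+(1-t)\tilde Wh_d$. The cost is at most $t+2\rho$.

Conversely, testing the residual of $j\in J$ against $y$ gives
$$E_j\ge\rho\Big(\theta_j-c_{dj}-\sum_{i\in J}\theta_ic_{ij}\Big)_+\ge\rho(\theta_j-c_{dj})_+-\rho t(A-a_d).$$
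Sum over $J$, add $\sum_kE_k\ge\tilde\gamma A$, and use $\rho tn\le\tilde\gamma$. ∎

We call $d$ a *decoy*. We use two kinds, each with a parameter $\tau\in(0,1)$.

**Decoy I** (for $m>r$). Choose $y\neq0$ with $y^TW=0$, scaled so that $\|y\|_\infty=y_\ell=1$ for some $\ell$. Set $\tilde W=W$ and $\tilde x_d=(1-\tau)x_d+\tau e_\ell$. Then $\rho=\tau$ and $\|\tilde x_d-x_d\|\le2\tau$.

**Decoy II** (for balanced $W$). Put $W_\tau=W+\frac\tau2(W^+-W^-)$. Set $\tilde W=W_{-\tau}$ and $\tilde x_d=W_\tau h_d$. Let $y$ be 1 on the support of $W^+$, $-\frac{1-\tau}{1+\tau}$ on that of $W^-$, and 0 elsewhere. Then $y^T\tilde W=0$, $\rho=2\tau/(1+\tau)$ and $\|\tilde x_d-\tilde Wh_d\|=2\tau\le2\rho$.

**Proof of Theorem 3.1:** (a) Let $\gamma>0$ and $\epsilon\le\gamma/(2n)$. By (2), (5) and $s_j\le A$,
$$(\gamma-3\epsilon)A\le2\epsilon(n-r)A,$$
so $A=0$. Thus all mixture rows vanish. By (5) each $E_k=0$, and so $R_k\ge c_{kk}\ge1$.

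(b) Use Decoy I with $\tau=8/n$, and (7) with $\theta_j=t=2/r$ and $b_j=(1-t)h_j$. The noise is at most $4/r$, and $\rho tn=16/r\le\tilde\gamma$. The columns remain distinct, since $y$ separates the anchors, $J$ and $d$. By (9), $R_d\ge7n/(4r)-5$. Since $\gamma\le1$ forces $r\ge28$, (4) gives $\min_kR_k\le9n/(7r)<R_d$. ∎

## 4 DIRICHLET DATA

### 4.1 Data Model

Dirichlet mixtures are a standard benchmark [7, 9], and we use the symmetric version. Fix $\alpha>0$ and $\lambda>2$. Let $r\to\infty$, $n=\lceil r^\lambda\rceil$ and $L=\ln n$. For $j\in M$ let $h_j=G_j/\|G_j\|$, where all $G_{kj}$ are independent Gamma($\alpha$) variables. Define
$$K_\alpha=\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)\Gamma(\alpha+2)},$$
the Catalan number of real index $\alpha$. Estimates below are uniform over column indices, and "with high probability" means with probability tending to one.

### 4.2 Results

**THEOREM 4.1.** *Let $m>r$ and $r\sigma\to\infty$. With high probability the following hold.*

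*(a) If $\alpha>1$, then $\sigma/2\le n\epsilon^*\le2+o(1)$. For balanced $W$, $n\epsilon^*=1/2+o(1)$.*

*(b) If $\alpha<1$, then*
$$(1-o(1))\frac\sigma6\ \le\ \frac{\epsilon^*}{K_\alpha r^{-1-\alpha}}\ \le\ 2+o(1).$$
*For balanced $W$, this ratio is $1+o(1)$.*

*(c) If $\alpha=1$, $\lambda>5$ and $W$ is orthogonal, then $\epsilon^*=\Theta(r/(nL))$.*

In particular, random data attain the bound of Theorem 3.1(a) asymptotically, constant included. Table 1 compares the thresholds with the known guarantees on the same matrices. In each regime the earlier LPs tolerate more noise, by an unbounded factor.

| Method | Noise tolerated |
|---|---|
| LPSepNMF [6] | at least $(1-o(1))/15$ |
| Hottopixx [5, 8] | at least $(1-o(1))/(9r)$ |
| Algorithm 1, $\alpha<1$ | $(K_\alpha+o(1))\,r^{-1-\alpha}$ |
| Algorithm 1, $\alpha=1$ (for $\lambda>5$) | $\Theta(r/(n\ln n))$ |
| Algorithm 1, $\alpha>1$ | $(1+o(1))/(2n)$ |

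*Table 1: Adversarial noise tolerance for a balanced basis.*

Returning to diagonal rounding does not, in general, remove the decay in $n$.

**THEOREM 4.2.** *Let $\alpha>1$ and $\lambda\ge4$, and let $W$ be orthogonal with at least $r^2$ zero rows. With high probability there is an $(r^2/n)$-perturbation such that, in every optimal solution of (1), only $O(r/L)$ of the $r$ largest diagonal entries belong to anchors.*

We first collect the properties of $H'$ that we need. The rest of the argument is deterministic.

### 4.3 Properties of the Coefficients

**Claim 3:** There is a constant $B\ge1$ such that, with high probability,
$$\beta\le BL/r,\qquad \Lambda_k=n/r+o(n/r^2),\qquad \|h_i-h_j\|=\Omega(1)\quad(i\ne j).$$
If $\alpha>1$, then also all but $o(n)$ mixtures $j$ are *interior*, meaning that $h_j\ge(L^2/r)h_d$ for every $d\in M$.

**Proof:** Gamma tail bounds give, with high probability,
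$$\|G_j\|=(1+O(r^{-1/3}))\alpha r,\qquad G_{kj}=O(L)\qquad\text{for all }k,j.\tag{10}$$
This bounds $\beta$. The mean of $\Lambda_k$ is $n/r$. Truncate its summands at a sufficiently large multiple of $L/r$, which changes the mean by $o(1/n)$. Hoeffding's inequality then bounds all deviations by $L^2\sqrt n/r=o(n/r^2)$.

For two mixtures, $|G_{ki}-G_{kj}|\ge1$ in $\Omega(r)$ coordinates, except with probability $e^{-\Omega(r)}$. With (10) this bounds their distance. Distances involving anchors are at least $2(1-\beta)$.

Finally, $P(G<x)\le x^\alpha/\Gamma(\alpha+1)$. So for $\alpha>1$ a mixture has an entry below $L^4/r^2$ with probability $O(r(L^4/r)^\alpha)+o(1)=o(1)$. Every other mixture is interior. Apply Markov's inequality. ∎

All perturbations built below have noise $o(\sigma)$. By Claim 3 their columns are at mutual distance $\Omega(\sigma)$, so Assumption-2 holds.

**Claim 4:** Let $\alpha<1$, fix $\mu>0$ and put $\theta=\mu/r$. Define
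$$T_{dj}=\{k:h_{kj}<\theta h_{kd}\},\qquad U_j=\{k:h_{kj}\le r^{-2}\}.$$
With high probability, for all distinct $d,i,j\in M$,
$$\|(\theta h_d-h_j)_+\|\sim K_\alpha\theta^{1+\alpha},\qquad h_d(T_{dj})\sim(1+\alpha)K_\alpha\theta^\alpha,\tag{11}$$
$$|T_{di}\cap T_{dj}|=o(r^{1-\alpha}/L),\qquad |U_j|=\Omega(r^{1-\alpha}),\qquad h_i(U_j)\ge|U_j|/(2r).\tag{12}$$

**Proof:** The bound on $P(G<x)$ above is asymptotically exact as $x\to0$. For independent $G,G'$, dominated convergence gives
$$E\big[G'\mathbf 1_{G<\theta G'}\big]\sim\frac{\theta^\alpha\,E[G'^{\,1+\alpha}]}{\Gamma(\alpha+1)}=\alpha(1+\alpha)K_\alpha\theta^\alpha.$$
Integrating in $\theta$ gives $E(\theta G'-G)_+\sim\alpha K_\alpha\theta^{1+\alpha}$.

Sum each of these variables over the $r$ coordinates, truncating $G'$ at $O(L)$. The mean of each sum is $\Omega(r^{1-\alpha}/L)$ times the bound on one term. Chernoff's inequality therefore gives relative error $o(1)$, except with probability $\exp(-r^{\Omega(1)})$. By (10), normalization divides the sums by $(1+o(1))\alpha r$ and multiplies $\theta$ by $1+O(r^{-1/3})$. Both sums are monotone in $\theta$, so (11) follows.

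On the event (10), $|T_{di}\cap T_{dj}|$ is at most a binomial variable of mean $O(r^{1-2\alpha})$. It is thus $O(r^{1-2\alpha}+L^2)$ for all triples. Likewise $|U_j|$ is at least a binomial variable of mean $\Omega(r^{1-\alpha})$. Given $h_j$, the variable $G_i(U_j)$ is Gamma($\alpha|U_j|$). It exceeds $\frac23\alpha|U_j|$ except with probability $e^{-\Omega(|U_j|)}$. ∎

For $\alpha=1$ we need more notation. Given $d\in M$, let $z$ be either $h_d$ or its *trimmed* version, in which entries below $r^{-2}$ are set to zero. In both cases $1-1/r\le\|z\|\le1$. For $j\in J$ let
$$\xi_j=\min_{k:\,z_k>0}h_{kj}/z_k,$$
and let $k(j)$ attain the minimum. Put $t(q)=\frac1r\ln\frac r{qL}$.

**Claim 5:** Let $\alpha=1$ and fix $q>0$. With high probability some mixture has first entry at least $L/(2r)$. Moreover, for all $d$, both choices of $z$ and all $i\in J$,
$$\sum_{j\in J}\xi_j\le\frac nr+O\Big(\frac n{r^2}\Big),\qquad \sum_{j\in J}\min(\xi_j,t(q))=\frac nr\Big(1-(q+o(1))\frac Lr\Big),\tag{13}$$
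$$\#\{j:\xi_j>t(q)\}\sim qnL/r,\tag{14}$$
$$\#\{j:h_{k(j)i}<(4BL/r)z_{k(j)}\}\le100BnL/r.\tag{15}$$

**Proof:** The columns are uniform on the simplex. Thus $P(h_{1j}\ge L/(2r))=(1-L/(2r))^{r-1}\sim n^{-1/2}$, which gives the first assertion.

Given $z$, the $\xi_j$ are independent, and comparing volumes of simplices gives
$$P(\xi_j>s)=(1-s\|z\|)_+^{r-1}.$$
Integration gives the means in (13), and the deviations are $o(n/r^2)$ as in Claim 3. Chernoff's inequality gives (14). The failure probabilities allow a union bound over $d$.

The $G_{kj}$ are exponential, so $P(k(j)=k\mid z)=z_k/\|z\|$. Put
$$Y=\sum_kG_{kd}\,\mathbf 1\{G_{ki}<(8BL/r)G_{kd}\}.$$
Since $E[Ge^{G/2}]=4$, we have $Ee^{Y/2}\le(1+32BL/r)^r\le e^{32BL}$. Hence $Y\le96BL$ for all pairs $d,i$ with high probability. Condition on such $G_d,G_i$ satisfying (10). Each $j\ne d,i$ is then counted in (15) independently, with probability at most $(1+o(1))Y/r$. Chernoff's inequality completes the proof. ∎

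### 4.4 The Case α > 1

The lower bound is Theorem 3.1(a), since $\gamma\ge\sigma$.

For the upper bounds fix $\eta>0$ and a mixture $d$. Put
$$\rho=\frac{1+\eta}n,\qquad t=\frac{2(1+\eta)}{\eta r}.$$
In (7) take $\theta_j=t$ for interior $j$ and $\theta_j=0$ otherwise, with $b_j=h_j-\theta_jh_d$.

With Decoy I the noise is at most $2\tau=2(1+\eta)/n$. With Decoy II it is at most $\tau=(1+\eta+o(1))/(2n)$. In either case $\rho tn=O(1/r)=o(\sigma)$, so Claim 2 applies and gives
$$R_d\ge(1-o(1))tn-\frac{tn}{1+\eta}-2=(2-o(1))\frac nr.$$
By (4) this exceeds the row sum of some anchor. As $\eta$ is arbitrary, Theorem 4.1(a) follows. ∎

With Decoy I and $\eta=1$, the anchors are noise-free. The noise summed over *all* entries is then at most $2\tau(1+tn)\le17/r$, while the entries of $X$ sum to $n$.

### 4.5 The Case α < 1

**Claim 6:** If $V=O(nr^{-1-\alpha})$, then $S=O(n/r)$ and $R_k\ge(1-o(1))n/r$ for every anchor $k$.

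**Proof:** For $j\in M$, sum $Hc_j$ over $U_j$. By (12),
$$(s_j-c_{jj})\frac{|U_j|}{2r}\le\frac{|U_j|}{r^2}+V_j.$$
Thus $s_j\le c_{jj}+2/r+O(r^\alpha)V_j$. Sum over $j$, using $\sum_jc_{jj}\le r$, and apply (4). ∎

The next claim gives the sharp constant. For a mixture $d$ write $\varphi_j(s)=\|(sh_d-h_j)_+\|$.

**Claim 7:** Always $\sum_{j\in J}\varphi_j(c_{dj})\le V$. If $W$ is orthogonal and $\epsilon=O(r^{-1-\alpha})$, this sum is at most $(1+o(1))\epsilon n$.

**Proof:** The first statement follows from $c_{dj}h_d\le Hc_j$.

For the second, put $\zeta=1/L$ and fix $j\in M$. Let $u_k$ be the least $s\ge0$ for which the rows $\ell$ with $\tilde x_{\ell j}>sw_{\ell k}$ have $w_k$-mass at most $\frac12-\zeta$. The positive part of $\tilde x_j-x_j$ has mass at least $(\frac12-\zeta)(u_k-h_{kj})_+$ on the support of $w_k$. Its total mass is at most $\epsilon/2$, because both columns sum to one. Hence
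$$\|(u-h_j)_+\|\le\epsilon/(1-2\zeta).\tag{16}$$

Put $g_j=(c_{dj}h_d-u)_+$ and $v=\tilde Xc_j-c_{dj}(\tilde x_d-x_d)$. Then $v\ge c_{dj}Wh_d$. If $g_{kj}>0$, it follows that $v-Wg_j\ge u_kw_k$ on the support of $w_k$. So $v-Wg_j\ge\tilde x_j$ on rows of $w_k$-mass at least $\frac12+\zeta$. Subtracting $g_{kj}w_k$ from $v$ therefore lowers the error by at least $2\zeta g_{kj}$, and
$$\|\tilde x_j-(v-Wg_j)\|\le E_j+\epsilon s_j-2\zeta\|g_j\|.$$

The vector $b=Hc_j-g_j$ is non-negative. Since $\|g_j\|\le s_j$, we have $\|\tilde Wb-(v-Wg_j)\|\le4\epsilon s_j$. Therefore
$$F_j\le E_j+5\epsilon s_j-2\zeta\|g_j\|.$$
Sum over $M$. By (5) and Claim 6, $\sum_j\|g_j\|\le5\epsilon S/(2\zeta)=o(\epsilon n)$. Finally, (16) gives $\varphi_j(c_{dj})\le\|g_j\|+\epsilon/(1-2\zeta)$. ∎

**Recovery.** Fix $\eta\in(0,1)$. Let $\epsilon=(1-\eta)K_\alpha r^{-1-\alpha}$ if $W$ is orthogonal, and $\sigma/6$ times this value otherwise. By (3), Claim 6 applies. By Claim 7, every mixture $d$ satisfies
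$$\sum_{j\in J}\varphi_j(c_{dj})\le(1-\eta+o(1))K_\alpha nr^{-1-\alpha}.$$
Choose $\theta=\mu/r$ with $1-\eta<\mu^{1+\alpha}<1$. Keeping only the coordinates in $T_{dj}$ gives $\varphi_j(s)\ge\varphi_j(\theta)+(s-\theta)h_d(T_{dj})$. By (11), for large $r$,
$$\sum_{j\in J}(c_{dj}-\theta)\le\sum_{j\in J}\frac{\varphi_j(c_{dj})-\varphi_j(\theta)}{h_d(T_{dj})}<0.$$
So $R_d\le\mu n/r+2(r+1)$. By Claim 6 this is below the row sum of every anchor.

**Failure for general $W$.** Fix $\mu>1$ and a mixture $d$. Put $\theta=\mu/r$ and $\varphi_j=\varphi_j(\theta)$. Use Decoy I with $\tau=\omega/n$, where $\omega=\min(L,\sqrt{r\sigma})\to\infty$.

In (7) take $\theta_j=t=\theta$. Obtain $b_j$ by scaling $(h_j-\theta h_d)_+$ from mass $1-\theta+\varphi_j$ down to mass $1-\theta$. The noise is at most
$$2\max_j\varphi_j+2\tau=(2+o(1))K_\alpha\theta^{1+\alpha}.$$
Since $\rho tn=o(\sigma)$, (9) gives $R_d\ge(\mu-o(1))n/r$. By (4), Algorithm 1 fails.

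**Failure for balanced $W$.** We save a factor of two by raising only one half of each deficient support. Keep $\mu,\theta,d,\varphi_j$ as above, and set
$$\tau=K_\alpha\theta^{1+\alpha},\qquad \tilde W=W,\qquad \tilde x_d=W_\tau h_d.$$
Let $y$ be $\pm1$ on the support of $W^\pm$ and 0 elsewhere. For $j\in J$ put
$$f_j=\frac{1-\tau}2\sum_{k\in T_{dj}}(\theta h_{kd}-h_{kj})\,w_k^{\pm}.$$
Each term has mass at most $\theta\beta/2$, so we can choose the signs greedily to get $|y^Tf_j|\le\theta\beta$. Obtain $b_j$ by scaling down $(h_j-\theta h_d)_+$ until it has lost mass $(1+\tau)\varphi_j/2$. Set
$$\tilde x_j=\theta\tilde x_d+Wb_j-f_j.$$
This vector sums to one, and it is non-negative because $f_j\le\theta\tilde x_d$. Also
$$\tilde x_j-x_j=\theta(\tilde x_d-x_d)+\big(W(\theta h_d-h_j)_+-f_j\big)-W\big((h_j-\theta h_d)_+-b_j\big).$$
The first term has norm $\theta\tau$, and the other two have norm $(1+\tau)\varphi_j/2$ each. So the noise is at most $(1+o(1))\tau$.

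The feasible solution in the proof of Claim 2, with $t=\theta$, now costs at most $\theta+\tau+\sum_{j\in J}\|f_j\|$.

For a lower bound on the cost, obtain $y_j$ from $y$ by reversing its sign on the support of $w_k$ whenever $f_j$ uses $w_k^+$. Then
$$y_j^TW=0,\qquad y_j^Tf_j=-\|f_j\|,\qquad (1-o(1))\tau\le y_j^T\tilde x_d\le\tau,$$
where the last estimate uses $h_d(T_{dj})=o(1)$. We have $y_j^T\tilde x_j\le\tau$. For $i\in J\setminus\{j\}$, (12) gives
$$y_j^T\tilde x_i\le\theta\tau+\theta\beta\big(1+|T_{di}\cap T_{dj}|\big)=o(\tau).$$
Testing the residual against $y_j$ yields
$$E_j\ge\|f_j\|+(1-o(1))\theta\tau-\tau c_{dj}-\tau c_{jj}-o(\tau)s_j.$$
Sum over $J$ and compare with the feasible cost. By Claim 6,
$$R_d\ge(1-o(1))\theta n-r-o(S)-\theta/\tau-1=(\mu-o(1))n/r.$$
Algorithm 1 again fails by (4). Letting $\eta\downarrow0$ in the recovery argument and $\mu\downarrow1$ in the two constructions proves Theorem 4.1(b). ∎

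### 4.6 The Case α = 1

Here $W$ is orthogonal and $\lambda>5$. Note that
$$\tilde\gamma=1\ \text{ if }\tilde W=W\text{ and no mixture has mass above }\tfrac12\text{ on the support of an anchor.}\tag{17}$$
To see this, test against the vector that is 1 on that support and $-1$ elsewhere.

**Failure.** Choose $d$ with $h_{1d}\ge L/(2r)$. Take $z=h_d$ and $t=t(1/4)$. Use Decoy I with $\tau=5r/(nL)$, and (7) with $\theta_j=\min(\xi_j,t)$ and $b_j=h_j-\theta_jh_d$. The noise is at most $10r/(nL)$, and $\rho tn\le5/\lambda<1=\tilde\gamma$.

Let $N$ count the $j$ with $\xi_j>t$. By (14), $\rho N\to5/4$. The sum $D=\sum_J(\theta_j-c_{dj})_+$ is at least $N(t-a_d)$. Hence (8) gives $\rho D\le D/N+2\rho$, so $D=O(1)$. By (13),
$$R_d\ge\frac nr\Big(1-\big(\tfrac14+o(1)\big)\frac Lr\Big).$$
On the other hand $V=O(r)$, and (6) gives
$$R_1\le\Lambda_1+V-h_{1d}R_d\le\frac nr\Big(1-\big(\tfrac12-o(1)\big)\frac Lr\Big)<R_d.$$

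**Recovery.** Let $\epsilon=r/(1200BnL)$. Claim 1 gives $V\le r$ and $A\le3\epsilon S$. Assume for contradiction that $R_d\ge R_k$ for a mixture $d$ and an anchor $k$. Let $z$ be the trimmed version of $h_d$, and put
$$D=\sum_{j\in J}(\xi_j-c_{dj})_+,\qquad x=\frac{r^2D}{nL},\qquad u=\frac{rS}n.$$
We will bound $x$ from both sides. Read coordinate $k(j)$ of $Hc_j$ and divide by $z_{k(j)}\ge r^{-2}$. This gives
$$c_{dj}+\sum_{i\in J}c_{ij}\frac{h_{k(j)i}}{z_{k(j)}}\le\xi_j+r^2V_j\qquad(j\in J).\tag{18}$$

**Claim 8:** $u\le5$ and $x\le6B$.

**Proof:** By (18), (13) and $r^2V=o(n/r^2)$,
$$R_d\le\sum_{j\in J}\xi_j-D+r^2V+2(r+1)\le n/r-D+O(n/r^2).$$
By (4), $R_k\ge n/r-BLS/r-o(n/r^2)$. So $R_d\ge R_k$ implies $x\le B(1+u)$.

Now split $S=\sum_{i,j\in M}c_{ij}$ into three parts.

- Terms with $i=d$ or $j=d$ total at most $R_d+2\le(1+o(1))n/r$.
- Terms with $i,j\in J$ and $h_{k(j)i}\ge(4BL/r)z_{k(j)}$ total at most $\frac r{4BL}(D+r^2V)=\big(\frac x{4B}+o(1)\big)\frac nr$, by (18).
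- The remaining terms total at most $100BnLA/r\le S/4$, by (15) and $c_{ij}\le a_i$.

Thus $u\le2+(1+u)/4+u/4$, which gives both bounds. ∎

**Claim 9:** With $q=50B$ and $t=t(q)$, we have $a_d\le t+1/r$.

**Proof:** By (5) and Claim 8, $\sum_{k\le r}E_k=O(1/L)$. By (2), $A=o(1)$ and every anchor has weight at least $1-o(1)$. So each $j\in M$ could be fitted by $\tilde Wh_j$. Therefore $E_j\le2\epsilon$ and $V_j\le6\epsilon$.

Let $N$ count the $j\in M$ with $c_{dj}>t$. By (18), each such $j\ne d$ has $\xi_j>t-1/r=t(eq)$ or $V_j>r^{-3}$. The latter holds for at most $r^4=o(n/r)$ indices. By (14), $N\le3qnL/r$, so $2\epsilon N\le1/4$.

Suppose $\delta=a_d-t>0$. Form a new solution as follows.

- Lower $a_d$ to $t$. Give the first anchor weight $1-(A-\delta)$, and the other anchors weight 1.
- Fit each anchor by itself. The total error of the anchors is $A-\delta$.
- For $j\in M$, replace $(c_{dj}-t)_+\tilde x_d$ by $(c_{dj}-t)_+\tilde Wh_d$.

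The new anchor coefficients of a mixture are at most $\|Hc_j\|_\infty\le\beta+6\epsilon$, so this solution is feasible. The total error of the mixtures rises by at most $2\epsilon N\delta\le\delta/4$. Optimality and (2) give $(1-3\epsilon)A\le A-3\delta/4$. Hence $\delta\le4\epsilon A<1/r$. ∎

By Claim 9, every $j$ with $\xi_j>t+2/r=t(q/e^2)$ contributes at least $1/r$ to $D$. By (14),
$$x\ge(1-o(1))\,50B/e^2>6B.$$
This contradicts Claim 8 and proves Theorem 4.1(c). ∎

### 4.7 Diagonal Rounding

We prove Theorem 4.2 using many decoys. Put
$$t=L^2/r,\qquad p=\lceil4r/t\rceil\le r^2,\qquad N=\lfloor n/(2p)\rfloor,\qquad \tau=2/N.$$
Choose $p$ mixtures as decoys. Give each decoy $d$ its own zero row $\ell(d)$ of $W$, and its own group of $N$ interior mixtures that are not decoys. Set
$$\tilde x_d=(1-\tau)x_d+\tau e_{\ell(d)},\qquad \tilde x_j=t\tilde x_d+W(h_j-th_d)\quad(j\text{ in the group of }d).$$
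Leave all other columns unchanged. The noise is at most $2\tau\le r^2/n$, and $p\tau=o(1)$.

Consider the weights $a_k=\beta$ on anchors and $a_d=r(1-\beta)/p\le t$ on decoys. A column in the group of $d$ is fitted with error $\tau(t-a_d)$ by
$$a_d\tilde x_d+W\big(h_j-th_d+(t-a_d)(1-\tau)h_d\big).$$
Each decoy can be fitted with error $\tau$, each anchor with error $1-\beta$, and every other column exactly. So the optimum is at most
$$2pt-r(1-\beta)+p\tau.\tag{19}$$

In an optimal solution, let $A_0$ be the total weight of the anchors and $A_1$ that of the groups. Let $Z=\sum_d\min(a_d,t)$, summed over the decoys. Bound the anchor errors by (2) and (17), and the errors in the group of $d$ by row $\ell(d)$ alone. The optimum is then at least
$$(r-A_0)+2(pt-Z)-2tA_1.\tag{20}$$
Since $Z+tA_1\le r-A_0$, comparing (19) and (20) gives $A_0\le r\beta+p\tau=O(L)$. Comparing them again, with $A_1\le r$, gives $Z\ge r-O(L^2)$.

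Decoys with $a_d<t/8$ contribute at most $r/2+o(1)$ to $Z$. So at least $(\frac12-o(1))r/t\ge r$ decoys have $a_d\ge t/8$.

Every decoy has $c_{dd}\ge\min(a_d,1)$. Indeed, if $E_d=0$, then $\|c_d\|=1$ and row $\ell(d)$ forces $c_{dd}=1$. If $E_d>0$ and $c_{dd}<\min(a_d,1)$, moving $c_d$ slightly towards $e_d$ lowers the error.

Thus at least $r$ diagonal entries are at least $t/8$, while at most $8A_0/t=O(r/L)$ anchors reach that value. ∎

## 5 CONCLUSIONS AND FUTURE WORK

The noiseless guarantee of [9] extends to noise $\gamma/(2n)$. For a balanced basis and Dirichlet data with $\alpha>1$, it asymptotically extends no further, although the data have no near-duplicates. For $\alpha<1$ and $n=\lceil r^\lambda\rceil$, $\lambda>2$, it extends to a threshold whose leading term does not involve $n$.

Our noise is adversarial, as in [5, 6, 8], so these results do not contradict the experiments of [9]. The threshold under independent random noise remains open. At $\alpha=1$ we have determined only the order of the threshold, and only for an orthogonal basis and $\lambda>5$. Our failure results cover row-sum and diagonal rounding, and do not exclude other ways of post-processing LP (1).
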